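# On the Cost of Building Soft Winner-Take-All and *k*-Winner-Take-All from Hard Winner-Take-All

Claude

*Autonomous unpublished manuscript*

**Hard winner-take-all, $k$-winner-take-all, and soft winner-take-all are usually treated as three versions of one module. This article asks what it costs to build one from another. We consider feedforward circuits in which winner-take-all gates with binary outputs are applied to arbitrary weighted sums. Size is the total number of competing units, and the outputs must be exact for all $n$-tuples of distinct real numbers from $[0,1]$.**

**We show that computing the ranks of the inputs, or soft winner-take-all with linearly many output levels, takes size $\Theta(n^{3/2}\sqrt{\log n})$. The upper bound uses only hard winner-take-all gates, and the lower bound holds even if $k$-winner-take-all gates are available. In contrast, hard gates can select the $k\ge 2$ largest inputs in size $O(n\log n\log k)$. For $(\log n)^{15}\le k\le n/2$ this is optimal up to a factor $O((\log\log n)^2)$. Both lower bounds hold for arbitrary depth and arbitrary real weights.**

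## 1 Introduction

Maass (2000) analyzed three competitive modules. The function $k\text{-WTA}_n$ maps $x\in\mathbb R^n$ to bits $b_1,\dots,b_n$ with

$$b_i=1\iff x_j>x_i\text{ for at most }k-1\text{ indices }j.$$

Hard winner-take-all is the case $k=1$. For $k\le n/2$, the function $\text{soft-WTA}_{n,k}$ has the outputs

$$r_i=\pi\left(\frac{\operatorname{rank}_i(x)-n/2}{k}\right),\qquad \operatorname{rank}_i(x)=|\{j:x_i\ge x_j\}|,$$

where $\pi(z)=\min(1,\max(0,z))$. Maass compared each module with conventional neural circuits. Hard winner-take-all requires $\binom n2+n$ threshold gates for $n\ge3$. One $k$-winner-take-all gate applied to weighted sums can replace two layers of threshold gates, outside a set of measure 0. One soft gate applied to weighted sums is a universal approximator.

These results do not say how the three modules compare with each other. The question matters because universal approximation was obtained for the soft module, whereas the classical linear-size hardware implements the other two (Lazzaro, Ryckebusch, Mahowald, & Mead, 1989; Urahama & Nagao, 1995). Comparing all pairs yields the ranks at cost $O(n^2)$, and removing one winner at a time yields $k$ winners at cost $O(nk)$. We ask how much can be saved by wiring competitive modules together more cleverly.

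A *competitive circuit* is a finite sequence of gates. Each gate $g$ computes $k_g\text{-WTA}_{m_g}$ for some $k_g$ and some $m_g\ge2$. Each of its $m_g$ *units* receives a weighted sum, with a bias, of the circuit inputs and of output bits of earlier gates. The *weight vector* of a unit is the vector in $\mathbb R^n$ of its weights for the circuit inputs. The circuit outputs are weighted sums, with biases, of gate outputs. The *size* of the circuit is $\sum_g m_g$, and the circuit is *hard* if every $k_g=1$.

A threshold gate is a hard gate with two units, one of them constant. Hence threshold gates, and in particular boolean gates, are available at cost 2. A circuit *computes* a function if it agrees with it on all $x\in[0,1]^n$ with pairwise different coordinates. We write $[n]=\{1,\dots,n\}$, $e_i$ for the $i$th unit vector, and $\log$ for the logarithm to base 2.

We are not aware of an earlier superlinear lower bound for selection or ranking in this model. Research on winner-take-all networks has mostly concerned their dynamics, including oscillator networks for all three modules (Wang & Slotine, 2004) and convergence times of stochastic spiking networks (Lynch, Musco, & Parter, 2016; Su, Chang, & Lynch, 2019). For ReLU networks, Safran (2026) and Dutta, Safran, and Valiant (2026) give superlinear lower bounds for the exact maximum and median at small depth. ReLU gates can pass analog values on, which our gates cannot. The closest combinatorial model is sorting with comparators that have many inputs (Beigel & Gill, 1990; Gelles, Lotker, & Mallmann-Trenn, 2024). There, an adaptive algorithm may feed any inputs to a comparator. In a circuit, earlier outcomes change only the biases, and every weight vector that a gate might need has to be paid for.

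Our proofs borrow from two other areas. In deterministic simulations of shared memory, each item is stored in logarithmically many modules, and lower bounds come from requesting items whose copies all lie in a few modules (Upfal & Wigderson, 1987; Alt, Hagerup, Mehlhorn, & Preparata, 1987). We use both ideas, with pairs of inputs as the items. From the study of dispersers and superconcentrators (Radhakrishnan & Ta-Shma, 2000) we take the random choice of a small set of modules and the use of scales separated by polylogarithmic factors. The additional difficulty here is that a gate can evaluate arbitrary weighted sums and can settle many comparisons at once.

In section 2 we prove the lower bound for soft winner-take-all. In section 3 we construct hard circuits for soft winner-take-all and for $k$-winner-take-all. In section 4 we show that the second construction is nearly optimal for $(\log n)^{15}\le k\le n/2$.

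## 2 A Lower Bound for Soft Winner-Take-All

The exponent $3/2$ has a simple informal explanation. An input can contain linearly many near ties, and resolving them should occupy linearly many gates. Any two inputs may be nearly tied, so any two must meet in some gate. With $n$ gates this requires about $\sqrt n$ units per gate. The further factor $\sqrt{\log n}$ arises because a typical pair has to meet in about $\log n$ gates. Otherwise the ties can be placed so that they all depend on the same few gates.

**Theorem 1.** *Assume that $n$ is sufficiently large and $(\log n)^2\le k\le n/2$. Then every competitive circuit that computes $\text{soft-WTA}_{n,k}$ has size at least $10^{-3}\,n\sqrt{k\ln n}$.*

**Remark 1.** The proof uses only that the gate outputs determine the function value. Hence the bound for $k=\lfloor n/2\rfloor$ also applies to circuits that compute all ranks, in any encoding.

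**Remark 2.** Two assumptions are essential. First, as in the lower bound of Maass (2000), the inputs are real numbers. Inputs with $b$ bits of precision can be digitized by $O(nb)$ threshold gates and then sorted by a boolean circuit. Second, the gates have binary outputs. With analog gates one has $\max(x,y)=y+\pi(x-y)$ on $[0,1]^2$, and a sorting network can be used.

We say that a gate $g$ *covers* the pair $\{i,j\}$ if two of its weight vectors differ by a nonzero multiple of $e_i-e_j$. Thus $g$ covers at most $m_g^2/2$ pairs. Let $A_g\subseteq[n]$ be the union of these pairs. A spanning forest of the graph of covered pairs has at least $|A_g|/2$ edges. The corresponding vectors $e_i-e_j$ are linearly independent, and they lie in the span of the differences of the $m_g$ weight vectors. Therefore

$$|A_g|\le 2m_g. \tag{2.1}$$

For a set $M$ of disjoint pairs, let $V_M$ be the span of the vectors $e_i-e_j$ with $\{i,j\}\in M$. Let $\rho_g(M)$ be the largest $\rho$ such that $g$ has $\rho+1$ affinely independent weight vectors in one coset of $V_M$.

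**Lemma 1.** *If a competitive circuit computes $\text{soft-WTA}_{n,k}$ and $M$ consists of at most $k/2$ disjoint pairs, then $\sum_g\rho_g(M)\ge|M|$.*

**Proof.** Assume $M\ne\emptyset$. Consider the points of $(0,1)^n$ whose ties are exactly the pairs of $M$, with $\lfloor n/2\rfloor$ unpaired coordinates below all paired ones and the other unpaired coordinates above them. These points form a nonempty open subset of $V_M^\perp$. Near such a point, $\text{soft-WTA}_{n,k}$ reveals the order within each pair of $M$.

Choose one of these points $a$ with the following property: whatever bits are substituted for the outputs of earlier gates, two units of a gate have equal sums at $a$ only if their weight vectors differ by an element of $V_M$. This excludes only finitely many proper affine subspaces of $V_M^\perp$.

For $u\in\mathbb R^n$, the gate outputs at $a+\varepsilon u$ are the same for all sufficiently small $\varepsilon>0$. Call them the *pattern* of $u$. Fix $u$ with $u_i\ne u_j$ for all $\{i,j\}\in M$. For each gate $g$, take the earlier bits from this pattern and evaluate the sums at $a$. Let $Z_g$ be the set of units whose sum equals the $k_g$th largest value. Under small perturbations of $a$, units with larger sums win and units with smaller sums lose. The outputs within $Z_g$ depend only on the inner products of the perturbation with the differences of weight vectors in $Z_g$. By the choice of $a$, these differences span a space of dimension at most $\rho_g(M)$.

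If $\sum_g\rho_g(M)<|M|=\dim V_M$, some nonzero $v\in V_M$ is orthogonal to all these differences, for all gates. By induction over the gates, $u+\lambda v$ has the same pattern for every real $\lambda$. But $v_i\neq v_j$ for some $\{i,j\}\in M$. A suitable $\lambda$ therefore reverses the order of this pair and leaves no pair of $M$ tied. This is a contradiction. ∎

**Proof of Theorem 1.** Assume that the size is at most $S:=10^{-3}n\sqrt{k\ln n}$. We construct in three steps a random set $M$ that violates lemma 1.

*Step 1: Confining many pairs to few gates.* Set $\tau=10^{-4}k$ and $m_0=S/\tau$. Call $g$ *small* if $m_g<m_0$. Form a set $T$ by including each gate independently with probability $\min(1,m_g/m_0)$. Then $\mathbb E|T|\le\tau$ and $\mathbb E\,2^{|T|}\le e^\tau$. Since $k\ge(\log n)^2$,

$$\Pr[|T|>6\tau]\le e^\tau2^{-6\tau}\le 1/n.$$

Call a pair $\alpha$ *confined* if all gates that cover it belong to $T$, and let $p_\alpha$ be the probability of this event. Using $\ln z\le z$, we get

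$$\sum_\alpha\ln\frac1{p_\alpha}\le\sum_{g\text{ small}}\frac{m_g^2}{2}\ln\frac{m_0}{m_g}\le\frac{Sm_0}{2}=\frac{n^2\ln n}{200}.$$

Hence all but at most $n^2/20$ pairs satisfy $p_\alpha\ge n^{-0.1}$. Set $W_\alpha=1/p_\alpha$ if $\alpha$ satisfies this inequality and is confined, and $W_\alpha=0$ otherwise. Put

$$W=\sum_\alpha W_\alpha,\qquad W'=\sum_{(\alpha,\beta):\ \alpha\cap\beta\ne\emptyset}W_\alpha W_\beta .$$

Then $\mathbb EW\ge n^2/4$, and always $W\le n^{2.1}$.

The sum $W'$ has at most $n^3$ terms. If no small gate covers both $\alpha$ and $\beta$, then $W_\alpha$ and $W_\beta$ are independent, and the term has expectation at most 1. Every other term has expectation at most $n^{0.1}$. By inequality 2.1, the number of these other terms is at most $\sum_{g\text{ small}}|A_g|^3\le8Sm_0^2$. Since $k\le n/2$, we obtain

$$\mathbb EW'\le n^3+O\big(n^{3.1}k^{-1/2}(\ln n)^{3/2}\big)\le n^4/k.$$

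Consequently

$$\mathbb E\left[W\cdot\mathbf 1_{|T|\le6\tau}-\frac{kW'}{8n^2}\right]\ge\frac{n^2}4-n^{1.1}-\frac{n^2}8\ge\frac{n^2}{10}.$$

Fix a set $T$ for which the expression in brackets is at least $n^2/10$. Then $|T|\le6\tau$, $W\ge n^2/10$, and $W'\le 8n^2W/k\le80W^2/k$. Thus $P(\alpha)=W_\alpha/W$ is a probability distribution on confined pairs with $P(\alpha)\le10n^{-1.9}$. Two independent samples from $P$ intersect with probability at most $80/k$.

*Step 2: Choosing the ties.* Draw $\ell=\lfloor k/160\rfloor$ independent samples from $P$, and toss a fair coin for each. Let $M$ consist of the samples that are disjoint from all other samples and whose coin shows heads. Then $|M|\le k/2$ and $\mathbb E|M|\ge\ell/4$.

Set $\eta=kn^{-1.9}$. We claim that for every $Y\subseteq[n]$ with $|Y|\ge3$,

$$\Pr[Y\text{ is a union of pairs of }M]\le3\eta^2. \tag{2.2}$$

We may assume $|Y|=2K$ with $K\ge2$. Any $K$ given disjoint pairs are all sampled with probability at most $\eta^K$. Hence the probability in question is at most $1\cdot3\cdots(2K-1)\,\eta^K$. For $K\le4\log n$ this is at most $3\eta^2$, because $\eta\le n^{-0.9}$. For larger $K$, note that given the samples, $Y$ is a union of isolated samples in at most one way. The $K$ coins involved all show heads with probability $2^{-K}\le n^{-4}\le\eta^2$.

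*Step 3: Bounding what a gate can resolve.* For an ordered triple of units of $g$, with repetitions allowed, let $Y$ be the set of coordinates on which their weight vectors do not all agree. Call the triple *wide* if $|Y|\ge3$. If the three vectors lie in one coset of $V_M$, then $Y$ is a union of pairs of $M$. Let $N_g$ be the number of wide triples that lie in one coset. Inequality 2.2 gives $\mathbb EN_g\le3\eta^2m_g^3$. We claim that

$$\rho_g(M)\le\mathbf 1_{g\in T}+2N_g^{1/3}.$$

Write $\rho=\rho_g(M)$. Three affinely independent vectors in a coset form a wide triple. So if $\rho\ge2$, then $N_g\ge(\rho+1)\rho(\rho-1)\ge\rho^3/8$. If $\rho=1$ and $g\notin T$, then two weight vectors of $g$ have a nonzero difference in $V_M$. Its support is not a single pair of $M$, since these pairs are confined. Hence $N_g\ge1$. In the remaining cases the claim is trivial.

Lemma 1 and Jensen's inequality now yield

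$$\frac\ell4\le\mathbb E|M|\le6\tau+2(3\eta^2)^{1/3}S=6\cdot10^{-4}k+O\big(k^{7/6}n^{-4/15}\sqrt{\ln n}\big).$$

The last term is $O(kn^{-1/10}\sqrt{\ln n})=o(k)$, whereas $\ell/4\ge k/640-1$. This is a contradiction. ∎

## 3 Simulating Soft Winner-Take-All and *k*-Winner-Take-All with Hard Gates

Earlier gates cannot deliver an analog value to a hard gate, but they can inhibit any of its units. A gate that is wired to two blocks of inputs can therefore compare any member of the first with any member of the second. Both constructions in this section arrange the blocks so that many gates have useful work to do, whatever the input.

**Theorem 2.** *The ranks of $n$ inputs, and $\text{soft-WTA}_{n,k}$ for any $k\le n/2$, can be computed by a hard circuit of size $O(n^{3/2}\sqrt{\log n})$ and depth $(\log n)^{O(1)}$.*

**Theorem 3.** *For $1\le k\le n$, the function $k\text{-WTA}_n$ can be computed by a hard circuit of size $O(n\log n\log(2k))$.*

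**Corollary 1.** *For both hard circuits and general competitive circuits, the minimal size for $\text{soft-WTA}_{n,k}$ is $\Theta(n^{3/2}\sqrt{\log n})$ if $k=\Omega(n)$. For all $(\log n)^2\le k\le n/2$ it is $n\sqrt k$ up to a factor $(\log n)^{O(1)}$.*

**Remark 3.** As in Maass (2000), the weights of the units can all be made positive by adding a common weighted sum to the units of each gate.

The blocks come from a standard probabilistic argument of the kind used for dispersers. Throughout this section $n\ge2$ and $d=400\lceil\log n\rceil$.

**Lemma 2.** *Let $c\in\{1,2\}$, and let $B,s$ be positive integers with $s\ge40B^c$. There are maps $h_1,\dots,h_d:[n]\to[B]$ with the following property. For any $s$ tuples from $[n]^c$ whose $cs$ entries are all different, at least $3d/4$ of the maps, applied coordinatewise, send these tuples onto at least $\frac34B^c$ different elements of $[B]^c$.*

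**Proof.** Choose the maps independently and uniformly. For fixed tuples, one map fails with probability at most $2^{B^c}(3/4)^s\le2^{-s/5}$. More than $d/4$ maps fail with probability at most $2^d2^{-sd/20}\le2^{-sd/40}\le n^{-10s}$. There are at most $n^{2s}$ choices of tuples. ∎

We also use a standard consequence of the sorting network of Batcher (1968), which has $O(\log^2n)$ layers. Suppose that $O(n)$ records each read or write one entry of an array with $O(n)$ entries, where records and entries have $O(\log n)$ bits and the first writer succeeds in a conflict. This can be done by a boolean circuit of size $n(\log n)^{O(1)}$ and depth $(\log n)^{O(1)}$. One sorts requests and entries together by address, copies values within runs of equal address by repeated doubling, and sorts back. We refer to such operations, and to arithmetic on the records, as *bookkeeping*.

**Lemma 3.** *For $1\le r\le n$ there is a hard circuit of size $O(n\sqrt{r\log n})+n(\log n)^{O(1)}$ and depth $(\log n)^{O(1)}$ for the following task. Given $x\in[0,1]^n$ with different coordinates, and a list in binary of at most $r$ disjoint ordered pairs $(i,j)$, decide for each pair whether $x_i>x_j$.*

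**Proof.** A *round* for a map $h:[n]\to[B]$ with $B^2\le n$ has one gate for each cell $(a,b)\in[B]^2$ whose two blocks $h^{-1}(a),h^{-1}(b)$ are nonempty. Every undecided pair $(i,j)$ applies to the cell $(h(i),h(j))$, and each cell with applicants accepts one. This is bookkeeping.

The gate of a cell $(a,b)$ that has accepted $(i,j)$ has two groups of units, with the sums

$$x_{i'}-2\operatorname{dist}(i',i)\quad(i'\in h^{-1}(a)),\qquad x_{j'}-2\operatorname{dist}(j',j)\quad(j'\in h^{-1}(b)).$$

Here $\operatorname{dist}$ is the Hamming distance of the binary codes, which for fixed $i'$ is an affine function of the bits of $i$. All sums except $x_i$ and $x_j$ are negative. Hence the winner is in the first group exactly when $x_i>x_j$. The outputs of cells without applicants are ignored. The gates of a round have at most $2Bn$ units.

Suppose that at most $2s$ pairs are undecided, where $d\le s\le n$. Set $B=\lceil2\sqrt{s/d}\,\rceil$, so that $4s/d\le B^2\le9s/d\le s/40$. Run one round for each map of lemma 2 with $c=2$. If $s$ pairs were still undecided at the end, they would have applied in every round. The rounds would then have decided at least $\frac9{16}dB^2>2s$ pairs, which is impossible. So fewer than $s$ pairs remain, and we have used $2Bnd=O(n\sqrt{s\log n})$ units apart from bookkeeping.

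Repeat this for decreasing powers of two $s$, starting with the smallest for which $2s\ge r$ and continuing while $s\geq d$. The costs form a geometric series. Fewer than $2d$ pairs remain, and $2d$ rounds with $B=1$ decide them. Altogether there are $O(\log^2n)$ rounds. ∎

**Proof of Theorem 2.** We may assume that $n$ is a power of two, after rescaling the inputs to $[1/2,1]$ and padding with smaller distinct constants. Recursively compute the sorted lists of indices for the first $n/2$ inputs and for the last $n/2$ inputs. We merge these lists by repeated splitting at the median, following Akl and Santoro (1987).

For $D=n,n/2,\dots,2$, assume that the merged order has been cut into consecutive groups of size $D$. For each group we know the piece $a_1,a_2,\dots$ of the first list and the piece $b_1,b_2,\dots$ of the second list that form it, both in increasing order of the inputs. The index $a_u$ belongs to the lower half of its group exactly when $u\le D/2$ and $b_{D/2-u+1}$ either does not exist or has a larger input than $a_u$. A binary search with $\log D$ comparisons therefore halves the group.

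Different groups are disjoint. Hence all groups are halved by $\log D$ applications of lemma 3 with $r=n/D$, together with bookkeeping. The whole merge has size

$$\sum_{D=2,4,\dots,n}O\left(\log D\cdot n\sqrt{\frac{n\log n}{D}}\right)+n(\log n)^{O(1)}=O\big(n^{3/2}\sqrt{\log n}\big).$$

The total size satisfies $F(n)\le2F(n/2)+O(n^{3/2}\sqrt{\log n})$, so $F(n)=O(n^{3/2}\sqrt{\log n})$. The depth is polylogarithmic. Further bookkeeping converts the sorted list into the binary representations of the ranks and of the integers $2kr_i$. Each output is a weighted sum of these bits. ∎

**Proof of Theorem 3.** The construction is modeled on the halvers of Ajtai, Komlós, and Szemerédi (1983), but it moves marks instead of values. Let $H^*$ be the set of the $k$ winners. We maintain, as $n$ bits, a set $H$ of size $k$, initially $[k]$. Its *error* is $|H\setminus H^*|=|H^*\setminus H|\le k$.

An *exchange step* uses a fixed partition of $[n]$. In each block $A$ it finds the smallest input in $A\cap H$ and the largest input in $A\setminus H$. If both exist and the first is smaller, they exchange their membership in $H$.

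This takes size $O(n)$. Indeed, if a subset $A'\subseteq A$ is given by bits, its largest input is marked by a hard gate with the sums $x_i-2\cdot\mathbf 1_{i\notin A'}$ for $i\in A$. An extra unit with the constant sum $-1/2$ wins when $A'$ is empty. Replacing $x_i$ by $1-x_i$ gives the smallest input. A third gate of this kind compares the two marked inputs, and $O(|A|)$ boolean gates update $H$.

No exchange increases the error. Moreover, every block that meets both $H\setminus H^*$ and $H^*\setminus H$ decreases it by 1.

Let $t\ge2d$ be a power of two, and put $B=\lfloor t/(2d)\rfloor$ and $s=t/2$. A *sweep* consists of $d$ exchange steps, one for each partition given by lemma 2 with $c=1$. Suppose that the error is at least $t$ before a sweep. The sweep makes at most $dB\le t/2$ exchanges. Hence some $s$ indices stay in $H\setminus H^*$ throughout the sweep, and some $s$ indices stay in $H^*\setminus H$. By lemma 2, at least $d/2$ of the partitions have at least $B/2$ blocks that meet both sets. The error therefore drops by at least $dB/4\ge t/16$.

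Thus 16 sweeps reduce an error of at most $2t$ to at most $t$. After $O(\log(2k))$ such halvings the error is less than $4d$. We finish with $4d$ exchange steps for the single block $[n]$. In total there are $O(d\log(2k))$ steps. ∎

**Proof of Corollary 1.** Theorems 1 and 2 give the first statement and the lower bound in the second. For the remaining upper bound, use theorem 3 to mark the inputs of rank greater than $\lfloor n/2\rfloor$ and those of rank greater than $\lfloor n/2\rfloor+k$. This determines all outputs except those of the $k$ inputs in between. List their indices by bookkeeping, and sort the list with Batcher's network, using lemma 3 with $r=k$ for each layer. ∎

## 4 A Nearly Optimal Lower Bound for *k*-Winner-Take-All

The construction for theorem 3 passes through about $\log k$ scales and spends about $n\log n$ units on each. We now show that, apart from $\log\log n$ terms, neither factor can be avoided when $k$ is not too small.

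**Theorem 4.** *Assume that $(\log n)^{15}\le k\le n/2$. Then every hard circuit that computes $k\text{-WTA}_n$ has size*

$$\Omega\left(\frac{n\log n\,\log k}{(\log\log n)^2}\right).$$

**Proof.** We cut the circuit into segments and hide the boundary between winners and losers in nested clusters of nearly equal inputs. The $j$th cluster is chosen so that the $j$th segment leaves most of it unresolved.

Let $n$ be sufficiently large, and set

$$L=\lceil\log n\rceil,\quad \kappa=\min(k,n^{0.1}),\quad d=\left\lfloor\frac{\log n}{100\log L}\right\rfloor,\quad t=\left\lfloor\frac{\log\kappa}{14\log L}\right\rfloor\ge1.$$

Since $\log\kappa\ge(\log k)/10$, it suffices to show that the size exceeds $ndt/16$. Assume otherwise. By inequality 2.1, $\sum_g|A_g|\le ndt/8\le nL^2/8$. Since $|A_g|\le n$, we can cut the sequence of gates into $t$ consecutive segments, possibly empty, in each of which $\sum_g|A_g|\le nd/8+n\le nd/4$. For $j\in[t]$ put

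$$q_j=L^{14(t-j)+3},\qquad\theta_j=\frac1{q_jL^5}.$$

*Step 1: Inputs that a segment sees poorly.* For each $j$ we find a set $U_j\subseteq[n]$ with $|U_j|\ge n^{0.9}$, each of whose elements lies in $A_g$ for at most $L^2$ gates $g$. Call a gate *$j$-heavy* if $|A_g\cap U_j|>\theta_j|U_j|$. The whole circuit then has at most $L^2/\theta_j=q_jL^7$ gates that are $j$-heavy. We ensure in addition that

$$\text{at most }q_j/L^2\text{ gates of segment }j\text{ are }j\text{-heavy.} \tag{4.1}$$

Start with the set $U$ of indices that lie in $A_g$ for at most $d$ gates of segment $j$ and for at most $L^2$ gates overall. Then $|U|\ge n/2$. Initially no gate is marked. Call an unmarked gate of segment $j$ *large* if $|A_g\cap U|>\theta_j|U|/2$. There are at most $2d/\theta_j\le q_jL^6$ large gates. Repeat the following:

- If the sets $A_g$ of the large gates cover at most half of $U$, let $U_j$ be the uncovered part and stop. No unmarked gate of the segment is then $j$-heavy.
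- Otherwise, divide the large gates into $L^9$ groups of at most $q_j/L^3$ gates each. The sets $A_g$ of some group cover at least $|U|/(2L^9)$ elements of $U$. Mark this group, and replace $U$ by the part it covers.

After $s$ applications of the second case, every element of $U$ lies in $A_g$ for at least $s$ marked gates. Hence $s\le d$. At most $dq_j/L^3\le q_j/L^2$ gates are marked, which proves statement 4.1. Also,

$$|U_j|\ge\tfrac n4(2L^9)^{-d}\ge nL^{-10d}\ge n^{0.9}.$$

*Step 2: A tree of clusters.* Take a rooted tree of depth $t$ in which every inner node has $L^9$ children. To each node $v$ of depth $j\ge1$ we assign a set $Q_v\subseteq U_j$ of size $q_j$. Let $R_v$ be the union of these sets over the subtree of $v$, including $v$, and let $R$ be the union of all of them. The sizes of the sets add up to at most $2L^9q_1\le\kappa$, and

$$|R_v\setminus Q_v|\le q_j\sum_{s\ge1}L^{-5s}\le 2q_j/L^5. \tag{4.2}$$

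We claim that the sets can be chosen so that:

(a) For each $v$ of depth $j$, at most $q_j/L^2$ gates that are not $j$-heavy have $|A_g\cap Q_v|\ge2$.

(b) The sets $Q_v$ are pairwise disjoint.

(c) If the difference of two weight vectors of a gate has its support in $R$, then this support has at most two elements.

For a uniformly random $q_j$-element subset of $U_j$, the expected number of gates counted in (a) is at most

$$\sum_{g\text{ not }j\text{-heavy}}\left(q_j\frac{|A_g\cap U_j|}{|U_j|}\right)^2\le q_j^2\theta_jL^2=\frac{q_j}{L^3}.$$

So at least half of these subsets satisfy (a). Choose each $Q_v$ independently and uniformly among those that do. Any $s\geq1$ given indices then lie in $Q_v$ with probability at most $(2q_j/n^{0.9})^s$. Summing over the nodes, (b) fails with probability at most $n(2\kappa/n^{0.9})^2\le4n^{-0.6}$. Likewise, three given indices lie in $R$ with probability at most $(2\kappa/n^{0.9})^3\le8n^{-2.4}$. There are at most $n^2L^4$ differences of weight vectors, so (c) fails with probability $o(1)$. This proves the claim.

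For the root $o$, set $Q_o=[n]\setminus R$ and $R_o=[n]$. The *depth* of an index is the depth of the node $v$ whose set $Q_v$ contains it.

*Step 3: Fixing the outputs of a gate.* We use inputs of the form

$$x=(\tfrac12,\dots,\tfrac12)+\sum_{s\ge1}\varepsilon^su_s ,$$

where the finite list $u_1,u_2,\dots$ consists of stages $0,\dots,t$. Stage $j$ begins with the indicator vectors $\mathbf 1_{R_v}$ of the nodes of depth $j$, in a fixed order. It continues with one vector $+e_i$ or $-e_i$ for each index $i$ of depth $j$. The signs and the order of these last vectors are chosen gradually. To *fix $i$ up* or *down* means to append $+e_i$ or $-e_i$ to the current end of its stage. A *completion* of a partial list fixes all remaining indices in any way.

There are finitely many complete lists and finitely many values of the gate outputs. We can therefore choose $\varepsilon>0$ so small that $x\in(0,1)^n$ and all comparisons of coordinates, or of sums at a gate, are lexicographic in the powers of $\varepsilon$. The coordinates of $x$ are then different. Each $R_v$ is ordered from top to bottom as follows: the indices of $Q_v$ that were fixed up, then the sets $R_w$ of the children $w$ in their fixed order, then the indices of $Q_v$ that were fixed down.

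All indices of depth 0 will be fixed at the outset. We then *process* the gates in order, so that the outputs of processed gates are the same for all completions. To process $g$, substitute the known earlier outputs, and let $Z$ be the set of units with the largest sum at $(\frac12,\dots,\frac12)$. For $j=0,\dots,t$ do the following:

- For each vector $u$ currently in stage $j$, in order, keep in $Z$ only the units whose weight vector has the largest inner product with $u$.
- While the weight vectors in $Z$ disagree at some unfixed index $i$ of depth $j$, fix $i$ and reduce $Z$ in the same way. Choose the sign so that at most half of $Z$ remains. This is possible because the units with the largest and with the smallest $i$th weight form disjoint sets.

At the end of stage $j$, the units in $Z$ agree at all unfixed indices of depth $j$, so later additions to this stage cannot separate them. Hence the final $Z$ is the set of winners of $g$ for every completion. Processing $g$ fixes at most $\log m_g\le2L$ indices.

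Suppose that processing $g$ fixes $i\in Q_v$, where $v$ has depth $j\ge1$. At that moment two weight vectors in $Z$ have a difference $y$ with $y_i\ne0$. This difference vanishes on $Q_o$ and is orthogonal to $\mathbf 1_{R_v}$. By (c), it is a multiple of $e_i-e_{i'}$ for some $i'\in R_v$. Thus $A_g$ contains two elements of $Q_v$, or it meets $R_v\setminus Q_v$. By (a) and inequality 4.2, the gates that are not $j$-heavy therefore fix altogether at most

$$2L\left(\frac{q_j}{L^2}+L^2\cdot\frac{2q_j}{L^5}\right)\le\frac{3q_j}{L} \tag{4.3}$$

indices of $Q_v$.

*Step 4: Steering the boundary.* Set $k_0=k$, and $k_j=\lfloor q_j/2\rfloor$ for $j\ge1$. We choose a path $v_0=o,v_1,\dots,v_t$ in the tree with two properties:

(i) Before segment $j$ is processed, we arrange that for every completion the winners of $k\text{-WTA}_n$ within $R_{v_j}$ are its $k_j$ largest inputs.

(ii) For $j\ge1$, just after segment $j$ has been processed, at most $q_j/4$ indices of $Q_{v_j}$ are fixed.

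Property (i) is trivial for $j=0$. Just before segment $j\ge1$, let $v_j$ be the child $w$ of $v_{j-1}$ for which the $j$-heavy gates have so far fixed the fewest indices of $Q_w$. This number is at most $2L\cdot q_jL^7/L^9=2q_j/L$.

Let $\sigma$ be the total size of the sets $R_w$ for the children $w$ that precede $v_j$. Fix all remaining indices of $Q_{v_{j-1}}$ so that exactly $k_{j-1}-k_j-\sigma$ indices of this set are up. This establishes (i), and it can always be done. For $j=1$, the required number lies between $0$ and $k\le|Q_o|$, because $k_1+\sigma\le|R|\le k\le n/2$. For $j>1$, inequality 4.2 shows that it lies between $q_{j-1}/4$ and $q_{j-1}/2$, so it is attainable by (ii).

Now process segment $j$. By statement 4.1, its $j$-heavy gates fix at most $2q_j/L$ further indices. Together with inequality 4.3, at most $7q_j/L\le q_j/4$ indices of $Q_{v_j}$ are fixed. This establishes (ii).

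After segment $t$, all gate outputs are determined. But $R_{v_t}=Q_{v_t}$, and at most a quarter of this set is fixed. Hence there are two completions that fix different sets of exactly $k_t$ of its indices up. By (i), they have different sets of winners. This is a contradiction. ∎

## 5 Conclusions

When hard gates with binary outputs are the building blocks and exact answers are required on real inputs, the three versions of winner-take-all have different costs. One winner costs $n$ units. The upper half of the inputs costs $n(\log n)^{2-o(1)}$ units. All ranks cost $\Theta(n^{3/2}\sqrt{\log n})$ units, and this cost does not drop if $k$-winner-take-all gates are supplied as well. Thus the large gap lies between $k$-winner-take-all and soft winner-take-all. An exact soft module of nearly linear size, with linearly many output levels, cannot be obtained by feedforward wiring of the other two.

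Two gaps remain. The bounds for $k$-winner-take-all differ by a factor of order $(\log\log n)^2$ in the range of theorem 4, and those for $\text{soft-WTA}_{n,k}$ with $k=o(n)$ differ by up to a polylogarithmic factor. In addition, our circuits rely on partitions obtained by a probabilistic argument, and we have made no attempt to make the constants practical.
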